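# SPADE Revisited: A Short Convergence Proof from Function Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang *et al.* introduced the algorithm SPADE to train a network together with the weights of its training examples. Their theorem states that the gradient of the objective vanishes in mean square. We give a short proof that relies on no outside convergence result. The proof replaces each squared partial derivative by a gap between two function values, and shows that the square of the expected gap has summable increments. It needs smoothness only in each block separately, as the theorem states, and no a priori bound on the gradients. For the implicit weight update, whose proof the original paper omits, we show that the claim is false without a further hypothesis, and we prove it under strong convexity in the weights.

## 1. Introduction

SPADE [6] alternates a stochastic gradient step on the model parameters with an update of the example weights in the current mini-batch. Theorem 1 of [6] asserts that the expected squared gradient tends to zero. A descent inequality readily gives this along a subsequence. The work lies in passing to the whole sequence.

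The original proof does so in two stages. A long chain of inequalities first bounds the change of the expected squared gradient in one iteration. A lemma on sequences from [10] is then quoted. The chain uses two properties that the theorem does not assume: a uniform bound on the second moments of the gradients, and Lipschitz continuity of the gradient in both blocks *jointly*.

We track a different quantity, the *coordinate gap*. It is the largest decrease of the objective obtainable by moving one coordinate at a quadratic cost. The gap is comparable to the squared partial derivative. Since it is made of function values, its change can be bounded without comparing gradients at two points. Squaring the expected gap then ends the proof in one line.

This paper makes three contributions:

- We prove the theorem for the explicit update, the case argued in [6], from Taylor's inequality and one short lemma.
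- We remove both extra properties, and we allow the two updates to share a mini-batch in either order.
- We give a counterexample for the implicit update and prove a corrected statement.

## 2. Related Work

The closest analysis is that of Xu and Yin [15], who studied block stochastic gradient methods whose blocks share a mini-batch. They allowed a bias of the order of the step size, and our noise condition is modeled on theirs. Like [6], they used joint Lipschitz continuity, a moment bound along the iterates, and the sequence lemma of [10]. Blockwise smoothness is commonly used to bound the gradient at an average or randomly chosen iterate, *e.g.* in [3, 13]. We know of no earlier proof of the full mean-square limit for alternating stochastic updates under blockwise smoothness alone.

For a single block, Bertsekas and Tsitsiklis [1] proved that the gradient vanishes almost surely, and Orabona [12] shortened the argument. Bottou *et al.* [2] obtained the mean-square limit when the squared gradient norm is itself smooth. Li and Milzarek [8] proved a general theorem for Lipschitz stationarity measures, arguing by contradiction with two interlaced subsequences. Louzi [9] allowed a Hölder gradient under a stronger step-size condition. Each of these assumes a modulus of continuity in all variables at once. Our proof of Theorem 1 assumes none and extracts no subsequence.

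Our tools have classical sources. The gap is the difference between the objective and a one-coordinate Moreau envelope [11]. Davis and Drusvyatskiy [4] measured stationarity by the gradient of the full envelope, whereas we use only values. Raising a quantity to a power so that its increments become summable is a discrete form of a device used for Barbălat's lemma [14, 5]. Bounding the squared gradient by the objective, and the recursion with factor $1+C\alpha_t^2$ that follows, are standard [8, 9].

## 3. Model

Let $w\in\mathbb R^d$ be the model parameters, $v\in\mathbb R^n$ the example weights, and $x=(w,v)$. The objective of [6] is

$$F(w,v)=\frac1n\sum_{i=1}^n v_i\,\ell_i(w)+G(v)+R(w),\tag{1}$$

where $\ell_i$ is the loss on example $i$, $G$ is the data regularizer and $R$ is the weight decay. We work in the setting of the proof in [6]. There, $F$ is any fixed differentiable function on $\mathbb R^{d+n}$, so the weights are not projected and the weight decay is not rescaled during training. Weights confined to $[0,1]^n$ are discussed after the proof of Theorem 1.

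We write $|\cdot|$ for the Euclidean norm and $\|Z\|=(\mathbf E|Z|^2)^{1/2}$ for the root mean square. The letter $C$ denotes constants that do not depend on the iteration or the point.

**(A1)** $F$ is bounded below. For some $L>0$, the map $\nabla_wF(\cdot,v)$ is $L$-Lipschitz for every $v$, and $\nabla_vF(w,\cdot)$ is $L$-Lipschitz for every $w$.

After adding a constant we may take $F\ge1$. Whenever $u$ moves only one block, (A1) gives Taylor's inequality

$$\big|F(x+u)-F(x)-\langle\nabla F(x),u\rangle\big|\le\tfrac L2|u|^2.\tag{2}$$

Condition (A1) does not make $\nabla F$ Lipschitz. A classical example is $wv\log(w^2+v^2)$, multiplied by a smooth cutoff equal to 1 near the origin.

## 4. The Algorithm

Fix a starting point $x_0$ and step sizes $\alpha_t\ge0$. Let $e_t\in\{0,1\}^n$ be the indicator of the mini-batch $\Xi_t$, and let $\otimes$ be the entrywise product.

**Algorithm 1.** Iteration $t$ of SPADE with an explicit regularizer.

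1. Draw the mini-batch $\Xi_t$.
2. Set $v_{t+1}=v_t-\alpha_tk_t$, where $k_t=e_t\otimes\nabla_vF$ at the current point.
3. Set $w_{t+1}=w_t-\alpha_t(h_t+\xi_t)$, where $h_t=\nabla_wF$ at the current point and $\xi_t$ is the error of the mini-batch gradient.

The algorithm in [6] runs Step 2 first, while the proof there runs Step 3 first. We allow either order and write $y_t$ for the point between the two updates. The sampling is subject to two conditions.

**(A2)** The vector $e_t$ is independent of $x_t$, and each of its entries has mean $p>0$.

**(A3)** There are constants $\sigma,\kappa$ such that $\|\xi_t\|\le\sigma$ and

$$|\mathbf E\langle h_t,\xi_t\rangle|\le\kappa\,\|v_{t+1}-v_t\|\,\big(1+\|\nabla F(x_t)\|\big).$$

These conditions ask for nothing beyond [6]. The proof there uses the lower bound on $F$, uniform mini-batches, and independent centered noise of finite variance, which is the case $\kappa=0$. We allow $\kappa>0$ because reusing the mini-batch after Step 2 biases the noise. The last section of the paper checks that this bias obeys (A3).

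**Theorem 1.** *Assume (A1)–(A3), $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. Then the iterates of Algorithm 1 satisfy*

$$\lim_{t\to\infty}\mathbf E\,|\nabla F(w_t,v_t)|^2=0.$$

The proof follows the references. Table 1 compares it with the original.

| Ingredient | Proof in [6] | This proof |
|---|---|---|
| Smoothness used | joint | each block separately |
| Bounded gradient moments | assumed | derived |
| Shared mini-batch | treated as independent | allowed |
| Change in one iteration | chain of gradient estimates | difference of two squares |
| Passage to the full limit | Lemma A.5 of [10] | one line, Eq. (8) |

Table 1: Ingredients of the two proofs of Theorem 1.

## 5. Implicit Regularizers

SPADE has a second mode. In it, Step 2 comes first and minimizes $F(w_t,\cdot)$ exactly over the weights in $\Xi_t$. The same conclusion is claimed for this mode in [6], with the details omitted. The claim can fail when the minimizer is not unique.

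**A counterexample.** Take $d=1$, $n=3$, uniform mini-batches of size two, and

$$F(w,v)=\tfrac13(v_1+v_2-v_3)\,w+D(v)^2+w^2,\qquad D(v)=\operatorname{dist}(v,[0,1]^3).$$

This function has the form (1) and a Lipschitz gradient. Minimizing over $w$ gives $F\ge D^2-(2+\sqrt3D)^2/36\ge-2/9$.

At $w=0$, all weights in $[0,1]$ are optimal. Let the update return $(0,0)$ on the batch $\{1,2\}$ and $(1,1)$ on the other two batches. Start from $w=0$ and $v=(1,1,1)$. Every mini-batch gradient is then zero, so $w$ stays at 0 and the third weight stays at 1. After the batch $\{1,2\}$, however, $\nabla_wF=-1/3$. Hence $\mathbf E|\nabla F(x_t)|^2\ge1/27$ for all $t\ge1$, whatever the step sizes. Condition (A3) holds with $\sigma=\kappa=1$, since $|\xi_t|=|h_t|\le1/3$ and $\|v_{t+1}-v_t\|^2\ge1/3$.

If ties may be broken according to $t$, the claim fails even without noise. Use full batches, return $(0,0,0)$ with $\alpha_t=1/(t+1)$ for even $t$, and return $(0,0,1)$ with $\alpha_t=0$ for odd $t$.

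**A corrected statement.** Strong convexity in the weights excludes ties. It holds, for example, for the quadratic regularizer behind the linear weighting in [6].

**Theorem 2.** *Under the assumptions of Theorem 1, suppose that for some $\mu>0$ every $F(w,\cdot)$ is $\mu$-strongly convex. Then the iterates of the implicit mode satisfy $\mathbf E|\nabla F(w_t,v_t)|^2\to0$.*

## 6. Conclusion

We proved the convergence of SPADE by following a gap between function values. This gives a short proof for the explicit update under the smoothness that the theorem states. The implicit update needs a further hypothesis, and strong convexity in the weights suffices. We have not determined the weakest such hypothesis.

## Proof of Theorem 1

Let $u_j$ be the $j$-th unit vector of $\mathbb R^{d+n}$. Define the coordinate gap by

$$\Phi_j=F-M_j,\qquad M_j(x)=\inf_{s\in\mathbb R}\big\{F(x+su_j)+Ls^2\big\}.$$

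Note that $1\le M_j\le F$.

**Lemma 1.** *Under (A1):*

(a) $(\partial_jF)^2/(6L)\le\Phi_j\le(\partial_jF)^2/(2L)$.

(b) *$|\nabla F|^2\le CF$, and $\sqrt F$ is Lipschitz.*

(c) $|\Phi_j(x)-\Phi_j(y)|\le C|x-y|\big(\sqrt{F(x)}+\sqrt{F(y)}\big)$.

*Proof.* By (2), the quantity $F(x)-F(x+su_j)-Ls^2$ lies between $-s\,\partial_jF(x)-\frac{3L}2s^2$ and $-s\,\partial_jF(x)-\frac L2s^2$. Taking the supremum over $s$ gives (a).

Since $\Phi_j\le F$, part (a) gives $(\partial_jF)^2\le6LF$. So $\sqrt F$ has bounded gradient, which proves (b).

The map $r\mapsto\sqrt{r^2+Ls^2}$ is 1-Lipschitz. Each function $x\mapsto\sqrt{F(x+su_j)+Ls^2}$ is therefore Lipschitz with the constant of $\sqrt F$, and so is their infimum $\sqrt{M_j}$. Factoring $F(x)-F(y)$ and $M_j(x)-M_j(y)$ as differences of squares gives (c). ∎

**Descent.** Put $f_t=\mathbf EF(x_t)$ and $q_t=(h_t,k_t)$. By (b), $\|\xi_t\|\le\sigma$ and $F\ge1$, an update starting from a point $z$ has root mean square length at most $C\alpha_t\|\sqrt{F(z)}\|$. Since $\sqrt F$ is Lipschitz and $\alpha_t$ is bounded, the update multiplies $\|\sqrt F\|$ by at most a constant. Hence every $f_t$ is finite, and

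$$\|z-x_t\|\le C\alpha_t\sqrt{f_t}\qquad\text{for }z\in\{y_t,x_{t+1}\}.\tag{3}$$

Apply (2) to each of the two updates, and then use (A3), (b) and (3):

$$\begin{aligned}f_{t+1}&\le f_t-\alpha_t\|q_t\|^2-\alpha_t\mathbf E\langle h_t,\xi_t\rangle+\tfrac L2\|x_{t+1}-x_t\|^2\\&\le(1+C\alpha_t^2)f_t-\alpha_t\|q_t\|^2.\end{aligned}\tag{4}$$

Thus $f_t\le f_0\exp(C\sum_r\alpha_r^2)$, and summing (4) gives

$$\sum_t\alpha_t\|q_t\|^2<\infty.\tag{5}$$

**The limit.** Fix $j$ and put $b_t=\mathbf E\,\Phi_j(x_t)$. Since $f_t$ is bounded, (c), (3) and the Cauchy–Schwarz inequality give

$$\mathbf E|\Phi_j(z)-\Phi_j(x_t)|\le C\alpha_t\qquad\text{for }z\in\{y_t,x_{t+1}\}.\tag{6}$$

Let $\chi_t$ be the entry of $e_t$ for coordinate $j$ if this coordinate belongs to $v$, and let $\chi_t=1$ otherwise. The $j$-th entry of $q_t$ is $\chi_t\,\partial_jF(z)$, with $z=x_t$ or $z=y_t$. By (A2), (6) and (a),

$$p\,b_t\le\mathbf E[\chi_t\Phi_j(x_t)]\le\|q_t\|^2/(2L)+C\alpha_t.\tag{7}$$

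So $\sum_t\alpha_tb_t<\infty$ by (5). Also $|b_{t+1}-b_t|\le C\alpha_t$ by (6). Therefore

$$\sum_t|b_{t+1}^2-b_t^2|\le\sum_tC\alpha_t\,(2b_t+C\alpha_t)<\infty.\tag{8}$$

Hence $b_t\ge0$ converges. Its limit is zero, because $\sum_t\alpha_tb_t<\infty=\sum_t\alpha_t$. By (a), $\mathbf E(\partial_jF(x_t))^2\le6Lb_t\to0$ for every $j$. ∎

**Remark 1.** Lemma 1 serves only to remove the two extra properties used in [6]. If they are granted, take $\Phi_j=(\partial_jF)^2/(2L)$. Then (3) and (6) are immediate, and the proof reduces to (4), (5), (7) and (8).

**Remark 2.** The same proof handles weights that stay in $[0,1]^n$. In (1), let the losses be nonnegative and Lipschitz, let $\nabla\ell_i$ and $\nabla G$ be Lipschitz, and let $R=\theta|w|^2$ with $\theta>0$. On $\mathbb R^d\times[0,1]^n$, the gradient is Lipschitz and $|\nabla F|^2\le C(1+|w|^2)\le CF$. So $\Phi_j=(\partial_jF)^2/(2L)$ satisfies (a)–(c) there, and the conclusion follows under (A2) and (A3).

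If the weights are kept in the box by clipping, $\nabla_vF$ need not vanish. Clipping does not lengthen the update, and the linear term of the update in (2) stays nonpositive. The proof with $h_t$ in place of $q_t$ then gives $\mathbf E|\nabla_wF(x_t)|^2\to0$, which is the conclusion retained in the conference version [7].

## Proof of Theorem 2

Keep the notation $f_t$ and $b_t$, and put $k_t=e_t\otimes\nabla_vF(x_t)$. Exact minimization does at least as well as the step $-k_t/L$. It also makes $e_t\otimes\nabla_vF(y_t)$ vanish. By (2) and strong convexity, respectively,

$$F(y_t)\le F(x_t)-\frac{|k_t|^2}{2L},\qquad\mu|v_{t+1}-v_t|\le|k_t|.\tag{9}$$

Lemma 1(b) now gives $\|w_{t+1}-w_t\|\le C\alpha_t\sqrt{f_t}$. By (A3), (9) and Young's inequality, $\alpha_t|\mathbf E\langle h_t,\xi_t\rangle|\le\|k_t\|^2/(4L)+C\alpha_t^2f_t$. In place of (4) we get

$$f_{t+1}\le(1+C\alpha_t^2)f_t-\alpha_t\|h_t\|^2-\|k_t\|^2/(4L).$$

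As before, $f_t$ is bounded, and $\sum_t\alpha_t\|h_t\|^2$ and $\sum_t\|k_t\|^2$ are finite. In particular, $\|\nabla_vF(x_t)\|^2=\|k_t\|^2/p\to0$.

Fix a coordinate $j$ of $w$. Lemma 1 and (9) give $b_t\le\|h_t\|^2/(2L)+C\|k_t\|$, so $\sum_t\alpha_tb_t<\infty$ by the Cauchy–Schwarz inequality.

Next, add the strong convexity inequalities at $x_s$ and $x_t$:

$$\begin{aligned}\mu|v_t-v_s|^2\le{}&[F(w_s,v_t)-F(x_t)]+[F(w_t,v_s)-F(x_s)]\\&+\langle\nabla_vF(x_t)-\nabla_vF(x_s),\,v_t-v_s\rangle.\end{aligned}$$

Put $\delta=\|w_t-w_s\|$. By (2) and Lemma 1(b), each bracket has mean at most $C\delta+L\delta^2/2$. Young's inequality yields

$$\|v_t-v_s\|^2\le C\big(\delta+\delta^2+\|\nabla_vF(x_t)-\nabla_vF(x_s)\|^2\big).\tag{10}$$

We finish with a first-crossing argument of the kind used in [8]. Given $\varepsilon>0$ and $s$, let $t\ge s$ be the first index with $b_t\le\varepsilon$. It exists because $\sum_r\alpha_rb_r<\infty=\sum_r\alpha_r$. As $s\to\infty$,

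$$\delta\le C\sum_{s\le r<t}\alpha_r\le\frac C\varepsilon\sum_{r\ge s}\alpha_rb_r\to0.$$

By (10), $\|x_t-x_s\|\to0$, and so $|b_t-b_s|\to0$ by Lemma 1(c). Thus $\limsup_sb_s\le\varepsilon$ for every $\varepsilon>0$, and Lemma 1(a) completes the proof. ∎

## The Bias of a Shared Mini-Batch

We check the second inequality of (A3) for the objective (1). The variance bound $\|\xi_t\|\le\sigma$ remains an assumption, as in [6]. Let $\Xi_t$ be a uniform subset of size $pn$, independent of the past. The mini-batch gradient is

$$g_t(w,v)=\frac1{pn}\sum_{i\in\Xi_t}v_i\nabla\ell_i(w)+\nabla R(w),$$

and $\mathbf E[g_t(x_t)\mid x_t]=\nabla_wF(x_t)$. If Step 3 comes first, this gives $\kappa=0$.

Suppose that the weights are updated first, in either mode. The gradients $\nabla\ell_i$ are bounded by some $K$. In Remark 2 this is assumed. Under (A1) it is automatic, since letting $v_i\to\infty$ shows that $\nabla\ell_i$ is constant. (For this reason, Remark 2 is the form to use for nonlinear losses.)

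Put $\Delta_t=h_t-\nabla_wF(x_t)$, so that $|\Delta_t|\le K|v_{t+1}-v_t|$. Only weights in $\Xi_t$ have changed, so $g_t(y_t)=g_t(x_t)+\Delta_t/p$. Hence

$$\xi_t=g_t(x_t)-\nabla_wF(x_t)+(1/p-1)\Delta_t,$$

and therefore

$$\mathbf E\langle h_t,\xi_t\rangle=(1/p-1)\,\mathbf E\langle\nabla_wF(x_t),\Delta_t\rangle+\mathbf E\langle\Delta_t,\xi_t\rangle.$$

The Cauchy–Schwarz inequality gives (A3) with $\kappa=K\max(\sigma,1/p)$. ∎
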